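# The Price of Differentially Oblivious Shuffling in One Round

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially oblivious (DO) shuffler may leak information about who sent which message, provided that swapping two messages changes the leakage by at most a factor $e^{\epsilon_1}$. Zhou, Shi, Chan, and Maimon showed that such a shuffler amplifies local privacy almost as well as a perfect one. A perfect shuffler is now known to be universal: in one round it can emulate any central-model mechanism.

We show that DO shuffling is not universal, and we quantify the loss. We study one-round protocols that are statistically private with every $\epsilon_1$-DO shuffler. The task is to find the best of $d$ coordinates when it leads by a constant gap. For $(1,1/(40n))$-privacy and $\epsilon_1\le 1/2$, the optimal number $n$ of clients is $d^{\Theta(\epsilon_1)}$ up to polylogarithmic factors, compared with $O(\log d)$ for a perfect shuffler. The lower bound allows any number of messages and uses no corrupt clients. The upper bound assumes honest clients and is not communication-efficient. In the same model, with constant $\epsilon_1$ and $(1,1/(400n^2))$-privacy, every learnable concept class has statistical query dimension at most quasi-polynomial in $n$.

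Both bounds start from a new composition theorem. For mechanisms on finite spaces, it gives a condition that is sufficient and, up to a factor 2 in $\delta$, necessary for composing with every pure DO algorithm. The lower bounds then turn a private protocol into a narrow DNF formula and sparsify it.

## 1 Introduction

Differential obliviousness [CCMS19] asks that the observable behavior of an algorithm be differentially private. Zhou, Shi, Chan, and Maimon [ZSCM23] made the notion composable by introducing *neighbor-preserving differential obliviousness* (NPDO). One of their applications concerns the shuffle model [CSU+19], in which clients send messages to an untrusted server through an anonymizing channel. They asked whether a DO shuffler can take the place of the perfect shuffler with a comparable privacy-utility tradeoff.

**The evidence so far is positive.**

- Gordon et al. [GKLX22] proved privacy amplification for DO shufflers. Zhou et al. [ZSCM23] obtained optimal amplification, at an additive cost equal to the shuffler's own parameter $\epsilon_1$.
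- Zhou and Shi [ZS22] gave accurate multi-message protocols for sums and histograms. Ghazi et al. [GKM+23] did so for sums under a special class of DO shufflers.

**Known lower bounds do not settle the question.** Bitansky, Erabelli, Garg, and Ishai [BEGI25] proved that one perfect shuffle can realize any central-model mechanism with essentially the same utility. Hence any separation of the shuffle model from the central model must restrict the protocol. For selection among $d$ items, Chen et al. [CGKM21] prove that $\Omega(d/m)$ clients are needed if each sends $m$ messages; see also [BHNS20]. Cheu and Ullman [CU21] prove an $\Omega(\sqrt d)$ bound if privacy must survive the loss of a constant fraction of the clients. Neither bound applies when messages are unlimited and clients are honest. This leaves the following question.

*Is a DO shuffler universal too? If it is not, what does its leakage cost?*

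### 1.1 Main Contribution: The Cost of a DO Shuffler

All protocols in this paper have one round, and all privacy is statistical. As in the amplification theorem of [ZSCM23], the shuffler is a black box, so the protocol must be private with every shuffler that meets the DO definition.

In **$\alpha$-gap selection**, the clients hold i.i.d. samples from an unknown distribution on $\{\pm1\}^d$, where $d\ge2$. The mean of one coordinate exceeds every other mean by at least $\alpha$. The server must find that coordinate with probability at least $2/3$. For constant $\alpha$, a perfect shuffler needs only $O(\log d)$ clients [MT07, BEGI25].

**Theorem 1.1 (Gap selection).** *There is an absolute constant $c>0$ such that the following hold for all $\alpha,\epsilon_1\in(0,1]$.*

1. *Suppose that an $n$-client protocol solves $\alpha$-gap selection and is $(\epsilon,\delta)$-private against $(\epsilon_1,0)$-DO shufflers, where $\delta\le 1/(40n)$. Then $n\ge e^{-\epsilon}d^{\,c\epsilon_1}/40$.*
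2. *For all $\gamma,\delta\in(0,1]$, there is a protocol for $\alpha$-gap selection with $d^{O(\epsilon_1/\alpha^2)}\cdot O(\alpha^{-2}\gamma^{-2}\log^3 d)$ honest clients that is $(\epsilon_1+\gamma,\ \delta+8\delta_1/\epsilon_1)$-private against $(\epsilon_1,\delta_1)$-DO shufflers.*

Fix $\alpha$ and take $\epsilon=1$. Then any constant $\epsilon_1$ causes an exponential loss relative to a perfect shuffler. Polylogarithmically many clients suffice exactly when $\epsilon_1=O(\log\log d/\log d)$. The shufflers used in the lower bound permute perfectly and leak a single $\epsilon_1$-differentially private bit.

The upper bound is an instance of a general simulation.

**Theorem 1.2 (Simulating a curator on $t$ samples).** *Let $\mathcal X$ be finite, let $\mathcal A:\mathcal X^t\to\{0,1\}^\ell$ be any function, and let $\epsilon_1,\gamma,\delta\in(0,1]$. There is a protocol with*
$$O\big(e^{2\epsilon_1t}\cdot t\,\ell\log(2\ell)/\gamma^2\big)$$
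*honest clients and the privacy guarantee of Theorem 1.1(2), with the following property. If the inputs are i.i.d. and $\mathcal A$ returns a string $o$ with probability at least $2/3$ on $t$ of them, then the server outputs $o$ with probability at least $2/3$.*

Selection has $t,\ell=O(\log d)$. Theorem 1.1(1) therefore shows that the exponential dependence on $\epsilon_1t$ is necessary.

### 1.2 Additional Results: Composition and Learning

**A necessary and sufficient condition for composition.** NPDO matches the executions on two neighboring inputs so that matched outputs are neighbors. We allow matched outputs to be at any distance $r$, and charge such a pair $e^{\epsilon_1r}$ times its weight. We call the resulting notion *discounted NPDO*. Theorem 3.3 shows that on finite spaces it characterizes composition with all $(\epsilon_1,0)$-DO algorithms, up to a factor 2 in $\delta$.

The relaxation matters. Suppose that the clients' randomizers are $(\epsilon,\delta)$-NPDO when message vectors within $r$ swaps count as neighbors. The composition theorem of [ZSCM23] and group privacy then give privacy loss $\epsilon+r\epsilon_1$. For a constant budget and constant $\epsilon_1$, this forces $r$ to be constant. Such protocols cannot achieve Theorem 1.1(2) when $\epsilon_1$ is small.

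**Theorem 1.3 (Limits of NPDO).** *Fix constants $r\ge1$ and $\epsilon\ge0$. Suppose that an $n$-client protocol solves $\alpha$-gap selection for some $\alpha\in(0,1]$. Suppose also that its randomizers are jointly $(\epsilon,1/(40n))$-NPDO for the output relation "at most $r$ swaps apart". Then $n\ge\sqrt d/\mathrm{polylog}(d)$.*

**Small gaps.** When the gap is a logarithmic factor below $\epsilon_1$, every protocol needs about $\sqrt d$ clients.

**Theorem 1.4 (Small gaps).** *There is an absolute constant $c>0$ with the following property. Under the hypotheses of Theorem 1.1(1), if $\epsilon\le1$ and $\alpha\le c\epsilon_1/\ln(2n)$, then $n\ln(2n)\ge c\sqrt{\epsilon_1d}/\alpha$.*

**Learning.** A version of the obstruction holds for every concept class of large statistical query (SQ) dimension [BFJ+94].

**Theorem 1.5 (Learning).** *Let $\mathcal D$ be a distribution on a finite set $A$. Let $\phi_1,\dots,\phi_d:A\to\{\pm1\}$ satisfy $|\mathbb E_{\mathcal D}\,\phi_u\phi_v|\le1/d$ for $u\ne v$. Let $\kappa,\epsilon_1\in(0,1]$ and $d\ge12/\kappa^2$.*

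*Consider an $n$-client protocol that is $(1,1/(400n^2))$-private against $(\epsilon_1,0)$-DO shufflers. Suppose that for each $v$, given i.i.d. examples $(a,\phi_v(a))$ with $a\sim\mathcal D$, it outputs with probability at least $2/3$ a hypothesis $h:A\to\{\pm1\}$ with $\mathbb E_{\mathcal D}\,h\phi_v\ge\kappa$. Then*
$$\ln d=O\big(\epsilon_1^{-2}\ln^3(2n)\big).$$

For example, with constant $\epsilon_1$, learning parities on $N$ bits needs $2^{\Omega(N^{1/3})}$ clients. A perfect shuffler needs $O(N)$ [KLN+11, BEGI25].

Conversely, a class of SQ dimension $d$ can be learned with advantage $1/\mathrm{poly}(d)$ by $\mathrm{poly}(d)$ locally private clients [BFJ+94, KLN+11]. So for weak learning under a fixed distribution, with constant $\epsilon_1$ and the privacy parameters above, the DO-shuffle model and the local model agree up to quasi-polynomial factors.

## 2 Model and Preliminaries

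### 2.1 Model of Computation

Input and output spaces are finite, and neighboring relations are symmetric and reflexive. For a relation $\sim$, we write $\mathrm{dist}$ for the length of a shortest path, which may be $\infty$.

A mechanism $\mathsf M$ produces a view $\mathsf{View}^{\mathsf M}(x)$, which the adversary sees, and an output. We write $\mathsf{Exec}^{\mathsf M}(x)$ for the pair. The view of $\mathsf M_2\circ\mathsf M_1$ consists of both views.

**Definition 2.1 (DO [CCMS19] and NPDO [ZSCM23]).** The mechanism $\mathsf M$ is *$(\epsilon,\delta)$-DO* if, for all $x\sim x'$ and all sets $S$,
$$\Pr[\mathsf{View}^{\mathsf M}(x)\in S]\le e^\epsilon\Pr[\mathsf{View}^{\mathsf M}(x')\in S]+\delta .$$
It is *$(\epsilon,\delta)$-NPDO* if, for all $x\sim x'$ and all $S$,
$$\Pr[\mathsf{Exec}^{\mathsf M}(x)\in S]\le e^\epsilon\Pr[\mathsf{Exec}^{\mathsf M}(x')\in\mathcal N(S)]+\delta .$$
Here $\mathcal N(S)$ contains the pairs obtained from a member of $S$ by keeping its view and replacing its output with a neighbor.

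**Protocols.** Client $j\in[n]$ applies its own randomizer $\mathcal R_j:\mathcal X\to\Sigma^m$ to its input, using private coins. The alphabet $\Sigma$ and the number $m$ are arbitrary. Together the randomizers form a mechanism $\mathcal R$ with empty view and output $\mathbf y=(y_1,\dots,y_n)$. The server's answer is a randomized function of the multiset $\mathsf{MSet}(\mathbf y)$ of all $nm$ messages.

We use two relations on message vectors.

- $\mathbf y\sim_S\mathbf y'$ if they differ by at most one swap of two messages.
- $\mathbf y\sim_X\mathbf y'$ if they have the same multiset and differ only in the messages of at most two clients. This relation contains $\sim_S$.

An *$(\epsilon_1,\delta_1)$-DO shuffler* is a mechanism $\Phi$ on message vectors that is $(\epsilon_1,\delta_1)$-DO for $\sim_S$ and whose view includes $\mathsf{MSet}(\mathbf y)$.

**Definition 2.2.** A protocol is *$(\epsilon,\delta)$-private against $(\epsilon_1,\delta_1)$-DO shufflers* if $\Phi\circ\mathcal R$ is $(\epsilon,\delta)$-DO for every such $\Phi$. Two datasets are neighbors if they differ in at most one client's input.

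Only the server is corrupt, which makes the lower bounds stronger. The lower bounds also need privacy only against shufflers that are DO for the larger relation $\sim_X$.

### 2.2 Preliminaries

We use the following published results.

**Fact 2.3 (NPDO composition [ZSCM23, Theorem 3.6 and Lemma 4.1]).** Let $\mathsf M_1$ have finite view and output spaces.

- If $\mathsf M_1$ is $(\epsilon,\delta)$-NPDO and $\mathsf M_2$ is $(\epsilon_1,\delta_1)$-DO, then $\mathsf M_2\circ\mathsf M_1$ is $(\epsilon+\epsilon_1,\delta+\delta_1)$-DO.
- $\mathsf M_1$ is $(0,\xi)$-NPDO if, for all $x\sim x'$, mass at least $1-\xi$ of the two executions can be coupled with equal views and neighboring outputs.

**Fact 2.4 (Additive randomized encodings [BEGI25]).** Let $f(a,b)$ be a function on a finite domain, and let $\xi>0$. There are a finite abelian group $G_0$ and randomized maps $\mathsf{Enc}_1,\mathsf{Enc}_2$ into $G_0$ with two properties.

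- The value $f(a,b)$ can be decoded from $\mathsf{Enc}_1(a)+\mathsf{Enc}_2(b)$ except with probability $\xi$.
- If two inputs have the same value of $f$, their sums are within statistical distance $\xi$.

**Fact 2.5 (Private simultaneous messages [FKN94, IK97]).** Let $f:\mathcal X^t\to\{0,1\}$. There are a finite set $\mathcal Z$, jointly distributed random tables $\theta_1,\dots,\theta_t:\mathcal X\to\mathcal Z$, and distributions $\mathsf{Sim}_0,\mathsf{Sim}_1$ on $\mathcal Z^t$ with disjoint supports, such that $(\theta_j(x_j))_{j\le t}$ has law $\mathsf{Sim}_{f(\mathbf x)}$ for every $\mathbf x$.

**Fact 2.6 (Narrow DNFs).** Let $F$ be a DNF formula whose terms have at most $k$ literals, where $k\ge1$. Let $\eta\in(0,1/2]$. Inputs are uniform.

- (a) *Sparsification* [LWZ20, Theorem 1.1]. Some subset of at most $(2+\frac1k\log\frac1\eta)^{O(k)}$ terms of $F$ forms a DNF that differs from $F$ on at most an $\eta$ fraction of inputs.
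- (b) *Switching* ([Hås86], in the form of [Tha22, Lemma 1]). Leave each variable free independently with probability $p<1/9$, and fix the others uniformly. The canonical decision tree of the restricted formula has height at least $s$ with probability at most $(9pk)^s$. At each accepting leaf, the restriction and the path together satisfy a term of $F$.
- (c) *Fourier concentration* ([LMN93]; see [O'D14, Section 4.4]). Truncating the Fourier expansion of $F$ at degree $O(k\log\frac1\eta)$ changes it by at most $\eta$ in $L_2$ norm.

## 3 A Necessary and Sufficient Condition for Composition

### 3.1 Discounted NPDO

Fix $\epsilon_1>0$. Let $\mathsf M$ have finite view space $\mathcal V$ and output space $\mathcal Y$, and put $\Omega=\mathcal V\times\mathcal Y$. Two points of $\Omega$ are neighbors if they have equal views and neighboring outputs. A function $f:\Omega\to[0,1]$ is *$\epsilon_1$-smooth* if $f(a)\le e^{\epsilon_1}f(b)$ for all neighbors $a,b$.

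**Definition 3.1 (Discounted NPDO).** The mechanism $\mathsf M$ is *$(\epsilon,\delta;\epsilon_1)$-discounted NPDO* if, for all $x\sim x'$ and all $\epsilon_1$-smooth $f$,
$$\mathbb E\,f(\mathsf{Exec}^{\mathsf M}(x))\le e^\epsilon\,\mathbb E\,f(\mathsf{Exec}^{\mathsf M}(x'))+\delta .$$

Like NPDO, this notion has an equivalent form in terms of matchings. The next lemma is a weighted analogue of [ZSCM23, Lemma 4.1] and of the liftings in [BEH+17]. A closely related duality for $\delta=0$ appears in [CGPX14].

**Lemma 3.2 (Discounted matchings).** *For distributions $P,Q$ on $\Omega$, the following are equivalent.*

1. *$\mathbb E_Pf\le e^\epsilon\mathbb E_Qf+\delta$ for every $\epsilon_1$-smooth $f$.*
2. *There are weights $w(a,b)\ge0$ on the pairs at finite distance, with total at least $1-\delta$, such that*
$$\sum_bw(a,b)\le P(a)\ \text{ for all }a,\qquad \sum_ae^{\epsilon_1\mathrm{dist}(a,b)}w(a,b)\le e^\epsilon Q(b)\ \text{ for all }b .$$

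*Proof.* Assume (2). For smooth $f$,
$$\mathbb E_Pf\le\delta+\sum_{a,b}w(a,b)f(a)\le\delta+\sum_{a,b}w(a,b)e^{\epsilon_1\mathrm{dist}(a,b)}f(b)\le\delta+e^\epsilon\mathbb E_Qf .$$

Assume (1). By linear programming duality, the largest feasible total weight equals the minimum of $\mathbb E_Pg+e^\epsilon\mathbb E_Qh$. The minimum is over $g,h\ge0$ with $g(a)+e^{\epsilon_1\mathrm{dist}(a,b)}h(b)\ge1$ for all pairs at finite distance. Given such $g$ and $h$, define
$$f(b)=\max_a\ e^{-\epsilon_1\mathrm{dist}(a,b)}\max\{1-g(a),0\}.$$
This function is smooth, and $1-g\le f\le h$. So the dual objective is at least $1-\mathbb E_Pf+e^\epsilon\mathbb E_Qf\ge1-\delta$. ∎

### 3.2 Composition Theorem

The view of $\mathsf M_1$ is public, so we allow $\mathsf M_2$ to depend on it. The guarantee of $\mathsf M_2$ must then hold for each value of that view.

**Theorem 3.3 (Composition).** *Let $\mathsf M_1$ have finite view and output spaces, and put $\delta'=\delta+e^\epsilon\delta_1/\epsilon_1$.*

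1. *If $\mathsf M_1$ is $(\epsilon,\delta;\epsilon_1)$-discounted NPDO and $\mathsf M_2$ is $(\epsilon_1,\delta_1)$-DO, then $\mathsf M_2\circ\mathsf M_1$ is $(\epsilon,\delta')$-DO.*
2. *If $\mathsf M_1$ is as in (1) and $\mathsf M_2$ is $(\epsilon_1,\delta_1;\epsilon_2)$-discounted NPDO, then $\mathsf M_2\circ\mathsf M_1$ is $(\epsilon,\delta';\epsilon_2)$-discounted NPDO.*
3. *If $\mathsf M_2\circ\mathsf M_1$ is $(\epsilon,\delta)$-DO for every $(\epsilon_1,0)$-DO mechanism $\mathsf M_2$ whose view is one bit, then $\mathsf M_1$ is $(\epsilon,2\delta;\epsilon_1)$-discounted NPDO.*

*Proof.* Let $P$ and $Q$ be the laws of $\mathsf{Exec}^{\mathsf M_1}$ on two neighboring inputs.

For (1), fix a set of composed views. Let $g(v,y)$ be the probability of landing in it when $\mathsf M_1$ produces $(v,y)$. For (2), fix an $\epsilon_2$-smooth function of the composed execution, and let $g(v,y)$ be its conditional expectation.

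In both cases $g(a)\le e^{\epsilon_1}g(b)+\delta_1$ for neighbors $a,b$. Iterating along a shortest path and using $e^{\epsilon_1}-1\ge\epsilon_1$ gives
$$g(a)\le e^{\epsilon_1\mathrm{dist}(a,b)}\big(g(b)+\delta_1/\epsilon_1\big).$$
Summing against the weights of Lemma 3.2 yields $\mathbb E_Pg\le\delta+e^\epsilon(\mathbb E_Qg+\delta_1/\epsilon_1)$, as required.

For (3), take a smooth $f$. Let $\mathsf M_2$ reveal a bit that equals 1 with probability $f(v,y)/2$. The outcome 1 satisfies the DO inequality by smoothness. For the outcome 0, neighbors $a,b$ satisfy
$$\frac{f(b)-f(a)}2\le\frac{1-e^{-\epsilon_1}}2\le(e^{\epsilon_1}-1)\Big(1-\frac{f(b)}2\Big),$$
so $1-f(a)/2\le e^{\epsilon_1}(1-f(b)/2)$. Thus $\mathsf M_2$ is $(\epsilon_1,0)$-DO. Privacy of the composition gives $\mathbb E_Pf/2\le e^\epsilon\mathbb E_Qf/2+\delta$. ∎

**Corollary 3.4.** *If a protocol is $(\epsilon,\delta)$-private against $(\epsilon_1,0)$-DO shufflers, then $\mathcal R$ is $(\epsilon,2\delta;\epsilon_1)$-discounted NPDO for the output relation $\sim_X$.*

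*Proof.* The multiset is invariant under $\sim_X$. So revealing the multiset together with any bit that is $(\epsilon_1,0)$-DO for $\sim_X$ gives an $(\epsilon_1,0)$-DO shuffler. Apply Theorem 3.3(3). ∎

## 4 Application: Simulating a Curator

### 4.1 Roadmap and Intuition

A group of $t$ clients and one helper can compute any bit securely through a perfect shuffler. With a DO shuffler, changing one input can take $t$ swaps to explain, which suggests a privacy loss of $t\epsilon_1$.

We let the helper run the real computation only with probability about $e^{-\epsilon_1t}$. Otherwise it runs a dummy computation in which one swap explains any change. Each real execution is matched to a dummy execution that is far away but much more likely. Discounted matchings permit exactly this.

The use of two-party additive encodings to deliver the messages of Fact 2.5 follows the approach of [HIKR23, BEGI25].

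### 4.2 From Swaps to Transfers

Let $G$ be a finite abelian group. For $\mathbf u,\mathbf u'\in G^n$, write $\mathbf u\sim_T\mathbf u'$ if they have the same sum and differ in at most two coordinates. The mechanism $\mathsf{Split}$ of [IKOS06] replaces each $u_j$ by $m$ uniform elements of $G$, conditioned on having sum $u_j$.

**Lemma 4.1.** *For every $\xi>0$ and all sufficiently large $m$, $\mathsf{Split}$ is $(0,\xi)$-NPDO for $\sim_T$ and $\sim_S$.*

*Proof.* Let $u'_j=u_j+g$ and $u'_l=u_l-g$. Couple the shares of all other clients identically. Let $A,B\in G^m$ be the shares of clients $j$ and $l$. Under either input, every possible pair $(A,B)$ has probability $\mu=|G|^{-2(m-1)}$.

Let $N_g(A,B)$ count the positions $s$ with $B_s-A_s=g$. Swapping $A_s$ and $B_s$ at such a position turns a pair $(A,B)$ for $\mathbf u$ into a pair $(A',B')$ for $\mathbf u'$. Give this move the weight
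$$\mu\,/\max\{N_g(A,B),\ N_{-g}(A',B')\}.$$
Exactly $N_g(A,B)$ moves leave $(A,B)$, and exactly $N_{-g}(A',B')$ moves enter $(A',B')$. So the weights form a partial coupling.

Since $N_{-g}(A',B')\le N_{-g}(A,B)+1$, the total weight is at least $\mathbb E\big[N_g/\max\{N_g,N_{-g}+1\}\big]$. The first $m-1$ differences $B_s-A_s$ are independent and uniform. Hence $N_g/m$ and $N_{-g}/m$ both tend to $1/|G|$ in probability, and the total weight tends to 1. ∎

### 4.3 The Protocol

Let $p=\gamma e^{-\epsilon_1t}/4$. For each of the $\ell$ output bits $f$ of $\mathcal A$, form $O(p^{-2}\log(2\ell))$ groups. The groups are disjoint, and each has $t$ *workers* and one *helper*. Helpers ignore their own inputs. Apply Fact 2.5 to $f$, and put $\nu=(\mathsf{Sim}_0+\mathsf{Sim}_1)/2$.

1. $\mathsf{Tables}$. With probability $p$ the helper is *active* and samples $\theta_1,\dots,\theta_t$ as in Fact 2.5. Otherwise it is *idle*: it samples $\mathbf z\sim\nu$ and lets $\theta_j$ be the constant function $z_j$.
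2. $\mathsf{Encode}$. Apply Fact 2.4 to the function $(\theta,x)\mapsto\theta(x)$. Let $G$ be the product of one copy of $G_0$ per worker. Worker $j$ places $\mathsf{Enc}_2(x_j)$ in its coordinate, and its helper places $\mathsf{Enc}_1(\theta_j)$ there. All other entries are zero.
3. $\mathsf{Split}$. Every client splits its element of $G$ into shares and sends them to the shuffler.

Each client uses only its own input and coins.

The server adds all messages and decodes the *transcript* $(\theta_j(x_j))_j$ of every group. A group votes for the bit $o$ such that its transcript lies in the support of $\mathsf{Sim}_o$. The server takes a majority vote for each output bit.

### 4.4 Analysis

Regard $\mathsf{Tables}$ as a mechanism with empty view whose output lists the pair $(\theta_j,x_j)$ of every worker. Two lists are $\sim_L$-neighbors if they differ in at most one pair and that pair has the same value $\theta_j(x_j)$ in both.

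**Lemma 4.2.** *$\mathsf{Tables}$ is $(\epsilon_1+\gamma,0;\epsilon_1)$-discounted NPDO for the output relation $\sim_L$.*

*Proof.* Changing a helper's input has no effect. So let the datasets differ at one worker, and match all other groups identically. Let $\mathbf x$ and $\mathbf x'$ be the inputs of the affected group.

For a transcript $\mathbf z$, let $I(\mathbf z)$ be the list with constant tables $z_j$ and inputs $\mathbf x'$. Under $\mathbf x'$, it has probability at least $(1-p)\nu(\mathbf z)$. Match every outcome under $\mathbf x$ that has transcript $\mathbf z$ to $I(\mathbf z)$.

- The idle outcome has mass $(1-p)\nu(\mathbf z)$ and is at distance at most 1 from $I(\mathbf z)$.
- The active outcomes have total mass $p\,\mathsf{Sim}_{f(\mathbf x)}(\mathbf z)\le2p\,\nu(\mathbf z)$. Each is at distance at most $t$, because its pairs can be replaced one at a time.

The load on $I(\mathbf z)$ is therefore at most
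$$(1-p)\nu(\mathbf z)\Big(e^{\epsilon_1}+\frac{2pe^{\epsilon_1t}}{1-p}\Big)\le(1-p)\nu(\mathbf z)(e^{\epsilon_1}+\gamma)\le e^{\epsilon_1+\gamma}(1-p)\nu(\mathbf z).$$
All mass is matched, so Lemma 3.2 applies with $\delta=0$. ∎

**Proof of Theorem 1.2.** Take $\xi=\min\{\delta\epsilon_1/16,\ 1/(6n)\}$.

*Privacy.* Consider $\mathsf{Encode}$ on two $\sim_L$-neighbors. By Fact 2.4, the encodings of the differing pair can be coupled to have the same sum except with probability $\xi$. Couple all other encodings identically. Only one worker and its helper are affected, so $\mathsf{Encode}$ is $(0,\xi)$-NPDO for $\sim_L$ and $\sim_T$.

By Lemma 4.1 and Fact 2.3, $\Phi\circ\mathsf{Split}\circ\mathsf{Encode}$ is $(\epsilon_1,\delta_1+2\xi)$-DO for $\sim_L$. By Lemma 4.2 and Theorem 3.3(1), the whole protocol has parameters $\epsilon_1+\gamma$ and
$$e^{\epsilon_1+\gamma}(\delta_1+2\xi)/\epsilon_1\le\delta+8\delta_1/\epsilon_1 .$$

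*Accuracy.* Decoding fails somewhere with probability at most $n\xi\le1/6$. The votes given by the true transcripts are independent. Each is correct with probability at least $(1-p)/2+2p/3=1/2+p/6$. By Hoeffding's inequality, all $\ell$ majorities are correct except with probability $1/6$. ∎

**Proof of Theorem 1.1(2).** Let $\mathcal A$ return the coordinate with the largest empirical mean on $t=\lceil8\alpha^{-2}\ln(3d)\rceil$ samples. A fixed wrong coordinate ties or beats the best one with probability at most $e^{-t\alpha^2/8}\le1/(3d)$. Apply Theorem 1.2 with $\ell=\lceil\log_2d\rceil$. ∎

## 5 Proof of the Lower Bounds for Selection

### 5.1 Roadmap and Intuition

We follow the hybrid argument of Cheu and Ullman [CU21], which switches one client at a time from a null distribution to a distribution with best coordinate $v$. In their setting, robustness guarantees that the switched client is hidden by clients whose inputs do not depend on $v$. We have no such guarantee.

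Instead, Corollary 3.4 shows that each client is hidden by *some* set of $O(\epsilon_1^{-1}\log n)$ others, for constant $\epsilon$. This set may depend on the whole execution, and naming it could reveal the very bit that we want to keep hidden. However, the existence of such a set is expressed by a narrow DNF in the other clients' labels. After sparsification, a short list of sets serves almost every $v$. A short list carries little information about the client's $d$ input bits.

### 5.2 Every Client Is Hidden by a Few Others

Let $\beta\in(0,1/40]$ satisfy $\delta\le\beta$. Put
$$r=\Big\lceil\frac{\epsilon+\ln(1/\beta)}{\epsilon_1}\Big\rceil,\qquad k=2r,\qquad\Gamma=\frac{e^\epsilon n^k}\beta,\qquad H=k\ln(2n)+\ln\Gamma .$$
Since $\epsilon_1\le1$, we have
$$2\big(\epsilon+\ln\tfrac1\beta\big)\le k\le\frac{4(\epsilon+\ln\frac1\beta)}{\epsilon_1},\qquad H\le3k\ln(2n).\tag{1}$$

Fix a client $i$ and a reference input $x^\circ\in\mathcal X$. Let $K\subseteq[n]\setminus\{i\}$. Write $P_{K,\mathbf z,x}$ for the law of the multiset sent by the clients in $K\cup\{i\}$ when $K$ has inputs $\mathbf z$ and client $i$ has input $x$.

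Given inputs $\mathbf x$ and messages $\mathbf y$, we say that **$K$ hides $i$** if the multiset $s$ sent by $K\cup\{i\}$ satisfies
$$P_{K,\mathbf x_K,x_i}(s)\le\Gamma\cdot P_{K,\mathbf x_K,x^\circ}(s).$$
This is a pointwise form of the domination condition of [CGKM21]. It depends only on the inputs and messages of $K\cup\{i\}$.

**Lemma 5.1 (Small hiding sets).** *Suppose that the protocol is $(\epsilon,\delta)$-private against $(\epsilon_1,0)$-DO shufflers. For every dataset $\mathbf x$, with probability at least $1-4\beta$, some set of at most $k$ clients hides $i$.*

*The conclusion also holds for any integer $r\ge1$, with $k$ and $\Gamma$ defined from $r$ as above, if instead $\mathcal R$ is $(\epsilon,\delta)$-NPDO for the relation "at most $r$ swaps apart".*

*Proof.* Let $S$ be the set of message vectors for which, with inputs $\mathbf x$, no set of size at most $k$ hides $i$. Let $\mathbf y\leftarrow\mathcal R(\mathbf x)$. Let $\mathbf y'$ be generated with $x_i$ replaced by $x^\circ$. Distances refer to $\sim_X$.

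Suppose that $\mathrm{dist}(\mathbf y',S)\le r$. Let $K$ be the clients other than $i$ that are touched by a shortest path from $\mathbf y'$ to $S$. Then $|K|\le k$, and the multiset $s$ of $K\cup\{i\}$ is the same at both ends of the path. By the definition of $S$,
$$P_{K,\mathbf x_K,x^\circ}(s)<P_{K,\mathbf x_K,x_i}(s)/\Gamma .$$
For a fixed $K$, the vector $\mathbf y'$ produces such an $s$ with probability at most $1/\Gamma$. There are at most $n^k$ sets $K$, so
$$\Pr[\mathrm{dist}(\mathbf y',S)\le r]\le e^{-\epsilon}\beta .$$

Apply Corollary 3.4 to the smooth function $f=e^{-\epsilon_1\mathrm{dist}(\cdot,S)}$. This gives
$$\Pr[\mathbf y\in S]\le\mathbb Ef(\mathbf y)\le e^\epsilon\big(e^{-\epsilon}\beta+e^{-\epsilon_1r}\big)+2\delta\le4\beta .$$
Under the NPDO hypothesis, $\mathcal N(S)$ lies within distance $r$ of $S$. So $\Pr[\mathbf y\in S]\le\beta+\delta$ directly. ∎

### 5.3 From a Protocol to a DNF

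We describe the reduction for labeled examples so that Section 6 can reuse it. Let $\mathcal X=A\times\{\pm1\}$, let $\mathcal D$ be a distribution on $A$, and let $\phi_1,\dots,\phi_d:A\to\{\pm1\}$. Put $\chi_v(a,b)=b\,\phi_v(a)$.

The null distribution $U$ draws $a\sim\mathcal D$ and an independent uniform label. The distribution $D_v$ has density $1+\alpha\chi_v$ with respect to $U$. Equivalently, its label is $\phi_v(a)$ with probability $\alpha$ and is uniform otherwise.

Let $T_1,\dots,T_d$ be $[0,1]$-valued functions of the multiset of all messages. Suppose that, for $v$ uniform in $[d]$,
$$\mathbb E_v\big[\mathbb E_{D_v^n}T_v-\mathbb E_{U^n}T_v\big]\ge1/2.\tag{2}$$
Switch the clients from $U$ to $D_v$ in order. For some client $i$, the switch gains at least $1/(2n)$. That is,
$$\alpha\cdot\mathbb E[\chi_v(x)\,T_v(Y)]\ge\frac1{2n}.\tag{3}$$
Here client $i$ has input $x\sim U$, earlier clients draw from $D_v$, later clients draw from $U$, and $Y$ is the multiset of all messages. Fix this $i$.

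**One experiment for all $v$.** Sample three independent objects.

- The tuple $\omega$ consists of $x\sim U$ and $y_i\leftarrow\mathcal R_i(x)$. For each $j\ne i$, it also contains a point $a_j\sim\mathcal D$ and messages $y_j^{\pm}\leftarrow\mathcal R_j(a_j,\pm1)$ for *both* labels.
- The restriction $\rho\in\{+1,-1,*\}^{[n]\setminus\{i\}}$ has independent coordinates. For $j<i$, $\rho_j=*$ with probability $\alpha$. In every other case, $\rho_j$ is a uniform sign.
- The index $v$ is uniform in $[d]$.

Define the label vector $b^v$ by $b^v_j=\phi_v(a_j)$ if $\rho_j=*$, and $b^v_j=\rho_j$ otherwise. Let $Y$ be the multiset formed by $y_i$ and the messages $y_j^{b^v_j}$. Then $(x,v,Y)$ has the law used in (3).

**The formula.** A *term* is a pair $\tau=(K,\sigma)$ with $K\subseteq[n]\setminus\{i\}$, $|K|\le k$, and $\sigma\in\{\pm1\}^K$. A label vector $b$ *satisfies* $\tau$ if $b_K=\sigma$.

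The term is *valid* if $K$ hides $i$ when client $i$ has input $x$ and messages $y_i$, and each $j\in K$ has input $(a_j,\sigma_j)$ and messages $y_j^{\sigma_j}$. Let $F$ be the OR of all valid terms. This DNF has width at most $k$ and is determined by $\omega$.

For a fixed $b$, and conditioned on $x$ and the $a_j$, the messages $y_i$ and $y_j^{b_j}$ form an honest execution. So Lemma 5.1 gives
$$\Pr[F(b)=0]\le4\beta\ \text{ for every fixed }b,\qquad\Pr[F(b^v)=0]\le4\beta.\tag{4}$$

There are at most $(2n-1)^k$ terms. Hence there are at most $(2n)^{kL}$ lists of at most $L$ terms.

**What one term reveals.** For a fixed term $\tau=(K,\sigma)$, let $s_\tau$ be the multiset formed by $y_i$ and $(y_j^{\sigma_j})_{j\in K}$. Define
$$Z_\tau=\big(\rho,\ (a_j)_{j\ne i},\ (y_j^\pm)_{j\notin K\cup\{i\}},\ s_\tau\big).$$
Let $q_\tau$ be the law of $Z_\tau$ when $x$ is replaced by $x^\circ$. We use two properties.

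- **(P1)** The pair $(Z_\tau,v)$ determines $b^v$. If $b^v$ satisfies $\tau$, it also determines $Y$.
- **(P2)** For all $x$ and $\zeta$, we have $\Pr[Z_\tau=\zeta\text{ and }\tau\text{ is valid}\mid x]\le\Gamma q_\tau(\zeta)$.

Property (P1) holds by construction. For (P2), the first three components of $Z_\tau$ are independent of $x$. Given them and $x$, the last component has law $P_{K,\mathbf z,x}$, where $\mathbf z=(a_j,\sigma_j)_{j\in K}$. Validity says exactly that this probability is at most $\Gamma P_{K,\mathbf z,x^\circ}(s_\tau)$.

### 5.4 Short Lists Reveal Little

For the rest of Section 5, let $\mathcal D$ be uniform on $A=\{\pm1\}^d$ and let $\phi_v(a)=a_v$. Then $\chi_1(x),\dots,\chi_d(x)$ are independent uniform signs.

Given a selection protocol, a client holding $(a,b)$ runs it on the vector $b\cdot a$. This preserves both privacy and NPDO. Under $D_v$, coordinate $v$ of this vector has mean $\alpha$ and all others have mean 0.

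Let $T_v(Y)$ be the probability that the server answers $v$. Then $\mathbb E_{D_v^n}T_v\ge2/3$ and $\mathbb E_v\mathbb E_{U^n}T_v\le1/d$. So (2) holds when $d\ge6$. We assume $d\ge 6$ below, and treat smaller $d$ at the end of the section.

**Lemma 5.2.** *Let $\mathcal L$ be a list of at most $L$ valid terms, chosen as any function of $(\omega,\rho)$. Let $C$ be the event that $b^v$ satisfies a term of $\mathcal L$. Then*
$$\big|\mathbb E[\chi_v(x)\,T_v(Y)\,1_C]\big|\le L\sqrt{2H\Pr[C]/d}.$$

*Proof.* For $l\le L$, let $W_l=(\mathcal L,Z_{\tau_l})$, where $\tau_l$ is the $l$-th term of $\mathcal L$. If there is no such term, let $W_l=\bot$.

Consider a fixed list $\lambda$ with $l$-th term $\tau$. The event $W_l=(\lambda,\zeta)$ implies that $Z_\tau=\zeta$ and that $\tau$ is valid. By (P2), its probability given any $x$ is at most $\Gamma q_\tau(\zeta)$. Sum over $\zeta$ and over the nonempty lists, and add 1 for the value $\bot$. This gives
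$$\sum_w\max_x\Pr[W_l=w\mid x]\le\Gamma(2n)^{kL}.$$
Mutual information is at most the logarithm of the left side. To see this, compare each conditional law of $W_l$ with the normalized pointwise maximum. Hence $I(x;W_l)\le LH$, in nats.

Let $\mu_{l,u}=\mathbb E[\chi_u(x)\mid W_l]$ for $u\in[d]$. By Pinsker's inequality and the independence of the signs,
$$\sum_{u}\mathbb E\,\mu_{l,u}^2\le2\sum_uI(\chi_u(x);W_l)\le2I(x;W_l)\le2LH .$$

Let $C_l$ be the event that $\tau_l$ is the first term of $\mathcal L$ that $b^v$ satisfies. By (P1), $T_v(Y)1_{C_l}$ is a function of $(W_l,v)$. Also, $v$ is independent of $(x,W_l)$. Therefore
$$\big|\mathbb E[\chi_v(x)T_v(Y)1_{C_l}]\big|\le\mathbb E\big[|\mu_{l,v}|\,1_{C_l}\big]\le\sqrt{\Pr[C_l]\cdot2LH/d}.$$
The events $C_l$ partition $C$, so $\sum_l\sqrt{\Pr[C_l]}\le\sqrt{L\Pr[C]}$. Summing over $l$ finishes the proof. ∎

### 5.5 Completing the Proofs

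Throughout this subsection, $\beta=1/(40n)$.

**Proof of Theorems 1.1(1) and 1.3.** Apply Fact 2.6(a) to $F$ with $\eta=\beta$. This gives a list $\mathcal L$, determined by $\omega$, of at most
$$L=\big(2+\tfrac1k\log\tfrac1\beta\big)^{O(k)}$$
valid terms. By (4), an independent uniform label vector satisfies no term of $\mathcal L$ with probability at most $5\beta$.

The vectors $b^1,\dots,b^d$ are not independent of $\mathcal L$, so we use uniform convergence. Condition on $\rho$. These $d$ vectors are then i.i.d. uniform on the subcube defined by $\rho$.

For a fixed list $\lambda$, let $\hat e(\lambda)$ be the fraction of these vectors that satisfy no term of $\lambda$. Let $e_\rho(\lambda)$ be the corresponding fraction of the subcube. Hoeffding's lemma and the maximal inequality for subgaussian variables give
$$\mathbb E\max_\lambda\big(\hat e(\lambda)-e_\rho(\lambda)\big)\le\sqrt{kL\ln(2n)/(2d)},$$
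where $\lambda$ ranges over all lists of at most $L$ terms.

The restriction $\rho$ is independent of $\mathcal L$, and a uniform point of the random subcube is uniform on the whole cube. So $\mathbb E\,e_\rho(\mathcal L)\le5\beta$, and
$$\Pr[\text{not }C]=\mathbb E\,\hat e(\mathcal L)\le5\beta+\sqrt{LH/(2d)}.$$

Combining this with (3) and Lemma 5.2 gives $\frac1{2n}\le\frac1{8n}+3L\sqrt{H/d}$. That is,
$$d\le64\,n^2L^2H.\tag{5}$$

For Theorem 1.1(1), inequality (1) shows that $n$, $L$ and $H$ are all $2^{O(k)}$. So $\ln d=O(k)=O\big((\epsilon+\ln(40n))/\epsilon_1\big)$, which is the claim.

For Theorem 1.3, use the second part of Lemma 5.1. Now $k=2r$ is constant, so $L$ and $H$ are polylogarithmic in $n$. Inequality (5) gives the claim. ∎

**Proof of Theorem 1.4.** By (1), $k=O(\epsilon_1^{-1}\ln(2n))$. So $\alpha\le1/(144k)$ if $c$ is small enough.

Condition on $\omega$ and on $\rho_j$ for $j>i$. Apply Fact 2.6(b) to the remaining variables with $p=\alpha$. The canonical tree has height $s$ with probability at most $16^{-s}$.

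For each $s\ge0$, define a list $\mathcal L_s$. If the height is $s$, the list contains one satisfied term for each accepting leaf. Otherwise it is empty. Each $\mathcal L_s$ has at most $2^s$ terms. The corresponding events in Lemma 5.2 partition the event $F(b^v)=1$. By (3), (4) and Lemma 5.2,
$$\frac1{2n}\le\alpha\Big(4\beta+\sum_{s\ge0}2^s\sqrt{2H\cdot16^{-s}/d}\Big)\le\frac1{10n}+3\alpha\sqrt{H/d}.$$
Since $H=O(\epsilon_1^{-1}\ln^2(2n))$, the theorem follows. ∎

For $d<6$, Theorems 1.1(1) and 1.3 are trivial. Theorem 1.4 then follows from the non-private bound $n=\Omega(1/\alpha)$, which holds because $D_1$ and $D_2$ are within statistical distance $\alpha$.

## 6 Application: Learning in the DO-Shuffle Model

For a general concept class, the functions $\chi_v$ are only nearly orthogonal, so Lemma 5.2 does not apply. We instead approximate the rule "use the first satisfied term" by a low-degree polynomial. This approximation comes from Razborov's proof [Raz09] of Bazzi's theorem [Baz09].

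**Proof of Theorem 1.5.** Use Sections 5.2 and 5.3 with $\alpha=\epsilon=1$ and $\beta=1/(400n^2)$. By (1), $k=O(\epsilon_1^{-1}\ln(2n))$.

*The tests.* The functions $\phi_v$ under $\mathcal D$ and the functions $\chi_v$ under $U$ have the same Gram matrix. Its operator norm is at most 2. So for all real functions $h$ on the respective domains,
$$\sum_v\langle h,\phi_v\rangle^2\le2\|h\|_2^2,\qquad\sum_v\langle h,\chi_v\rangle^2\le2\|h\|_2^2.\tag{6}$$
Let $T_v(Y)$ be the probability that the output $h$ has $\langle h,\phi_v\rangle\ge\kappa$. By (6), each hypothesis has this property for at most $2/\kappa^2\le d/6$ indices. So (2) holds, and therefore so does (3).

*The polynomial.* By Fact 2.6(a), (1) and (4), we can choose distinct valid terms $\tau_1,\tau_2,\dots$, at most $L=2^{O(k)}$ of them, as a function of $\omega$. We do this so that the fraction $e_\omega$ of label vectors satisfying none of them has expectation at most $5\beta$.

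Let $G_l(b)$ indicate that $b$ satisfies none of $\tau_1,\dots,\tau_{l-1}$. By Fact 2.6(c), its Fourier truncation $\tilde G_l$ at degree $D=O(k\log(L/\beta))=O(k^2)$ satisfies $\|G_l-\tilde G_l\|_2\le\beta/L$. Define
$$\pi(b)=\sum_l1[b\text{ satisfies }\tau_l]\cdot\tilde G_l(b).$$
This polynomial has degree at most $D+k$. With $G_l$ in place of $\tilde G_l$, the sum would indicate that some term is satisfied. Therefore $\|1-\pi\|_2\le\sqrt{e_\omega}+\beta$. It follows that $\|1-\pi\|_2^2$ is always at most 4, and has expectation at most $12\beta$.

By (3) and the Cauchy–Schwarz inequality,
$$\frac1{2n}\le\sqrt{\mathbb E\,(1-\pi(b^v))^2}+\big|\mathbb E[\chi_v(x)\,T_v(Y)\,\pi(b^v)]\big|.\tag{7}$$

*The first term of (7).* Write $(1-\pi(b))^2=\sum_Sc_Sb_S$, where $b_S=\prod_{j\in S}b_j$. There are at most $n^{2(D+k)}$ monomials. The coefficients depend only on $\omega$, and $|c_S|\le c_\emptyset=\|1-\pi\|_2^2\le4$.

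If $S$ contains some $j>i$, then averaging over $\rho_j$ gives $\mathbb E[c_Sb^v_S]=0$. For any other nonempty $S$, we have $b^v_S=\prod_{j\in S}\phi_v(a_j)$, and
$$\mathbb E_\omega\big(\mathbb E_v\,b^v_S\big)^2=\mathbb E_{u,v}\langle\phi_u,\phi_v\rangle^{|S|}\le2/d .$$
So $|\mathbb E[c_Sb^v_S]|\le4\sqrt{2/d}$. In total,
$$\mathbb E\,(1-\pi(b^v))^2\le12\beta+4n^{2(D+k)}\sqrt{2/d}.$$

*The second term of (7).* Expand
$$\pi(b)=\sum_\tau\ \sum_{|S|\le D}c_{\tau,S}\cdot1[b\text{ satisfies }\tau]\cdot b_S .$$
If $\tau=\tau_l$, then $c_{\tau,S}$ is the Fourier coefficient of $G_l$ at $S$. If $\tau$ was not chosen, it is zero. Thus $|c_{\tau,S}|\le1$, and $c_{\tau,S}$ vanishes unless $\tau$ is valid.

Fix $\tau$ and $S$. By (P1), the product $1[b^v\text{ satisfies }\tau]\,b^v_S\,T_v(Y)$ equals $g_v(Z_\tau)$ for some function $g_v$ with $|g_v|\le1$. For $\zeta$ with $q_\tau(\zeta)>0$, define
$$h_\zeta(x)=\mathbb E\big[c_{\tau,S}\,1[Z_\tau=\zeta]\ \big|\ x\big]\,/\,q_\tau(\zeta).$$
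By (P2), $|h_\zeta|\le\Gamma$, and the values $\zeta$ with $q_\tau(\zeta)=0$ contribute nothing. Using (6),
$$\big|\mathbb E[\chi_v(x)\,c_{\tau,S}\,g_v(Z_\tau)]\big|\le\sum_\zeta q_\tau(\zeta)\,\mathbb E_v|\langle h_\zeta,\chi_v\rangle|\le\Gamma\sqrt{2/d}.$$
There are at most $(2n)^kn^D$ pairs $(\tau,S)$.

*Conclusion.* Since $\sqrt{12\beta}\le1/(4n)$, inequality (7) gives
$$\frac1{4n}\le2n^{D+k}(2/d)^{1/4}+(2n)^kn^D\,\Gamma\sqrt{2/d}.$$
Hence $\ln d=O(k^2\ln(2n))=O(\epsilon_1^{-2}\ln^3(2n))$. ∎

## 7 Discussion

**Scope of the lower bounds.** They show what the DO definition alone can guarantee. The leaked bit depends on the protocol and on the contents of the messages, and it need not be efficiently computable. The bounds therefore say nothing about a particular shuffler with additional properties, or about privacy against efficient shufflers only.

Public coins are covered if privacy is required for each of their values, since some value preserves (2). Coins that are hidden from the shuffler are not covered.

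**Open questions.** Theorem 1.1 determines the exponent only up to a constant factor, and only for constant $\alpha$. Its upper bound uses the gap promise, and we do not know whether $d^{O(\epsilon_1)}$ clients suffice for approximate selection without it. For parities on $N$ bits and constant $\epsilon_1$, Theorems 1.5 and 1.2 leave a gap between $2^{\Omega(N^{1/3})}$ and $2^{O(\epsilon_1N)}$ clients.
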